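# A Size Barrier for Metric-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs with triangle inequality constraints underlie many approximation algorithms for graph clustering, and their $\Theta(n^3)$ constraints are the main obstacle to solving them. We ask whether auxiliary variables, nonlinear convex constraints, or a weaker guarantee can give a substantially smaller formulation. For weighted correlation clustering, we prove that every linear or second-order cone relaxation with weight-independent constraints and a *finite* integrality gap has size $\Omega(n^3/\log^3 n)$. The gap may be any function of $n$. This follows from a general bound on the number of bad triangles that a system of convex constraints can detect. For linear programs that approximate the metric cone with any finite distortion, or sparsest cut with general demands within any finite factor, we prove the tight bound $\Omega(n^3)$.

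## 1. Introduction

A metric-constrained program has a variable $x_{ij}$ for each pair of $n$ objects and requires $x_{ij}\le x_{ik}+x_{jk}$ for every triple. Veldt, Gleich, Wirth, and Saunderson [25] observed that these constraints exhaust the memory of black-box solvers on graphs of modest size. Their remedy is a projection method that visits the constraints one at a time.

Another remedy would be to keep the solver and change the formulation. Auxiliary variables do give some savings. The metrics on four points form a cone with twelve facets but only seven extreme rays [8]. When $n\equiv 2,4 \pmod 6$, there is a family of quadruples containing each triple exactly once [11]. Together these facts give an exact formulation with $\frac74\binom n3$ inequalities in place of $3\binom n3$. One might hope for much more from an inexact formulation, since the rounding step already loses a factor $O(\log n)$. How small can a relaxation be if we accept a larger loss?

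We show that accepting a larger loss saves almost nothing. With $O(n^3)$ constraints, weighted correlation clustering has integrality gap $O(\log n)$. With $o(n^3/\log^3n)$ constraints, the gap is infinite. This holds for any auxiliary variables, any real coefficients, and any convex constraints of bounded dimension. More precisely, $R$ such constraints can assign positive cost to only $O(R\log^3R)$ of the instances that consist of one bad triangle. For linear programs that must imply the triangle inequality up to a finite factor, we remove the logarithms.

The difficulty is that a finite gap provides no numerical margin. The $O(n^2)$ bounds $0\le x_{ij}\le1$ already prove that every bad triangle costs at least $0$. We must show that proving a cost of at least $\epsilon$ takes nearly $n^3$ constraints, however small $\epsilon>0$ is. We therefore subtract the trivial proof from the given one and analyze the difference, using only estimates that are invariant under scaling.

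## 2. Background and Related Work

Our results draw on three lines of work.

### 2.1. Solving and Shrinking Metric LPs

Work following [25] developed parallel projection methods [21] and methods that generate constraints as needed [22, 24]. For graphs with $m$ edges, formulations with $O(nm)$ constraints are known [16]. These remain cubic on dense graphs. We are not aware of an earlier superquadratic lower bound for general formulations of these problems with an unrestricted approximation factor.

### 2.2. Lower Bounds for Extended Formulations

We use the model initiated by Yannakakis [26] and adapted to approximation in [3, 4]: the feasible region is fixed, and the instance enters through the objective. Chan, Lee, Raghavendra, and Steurer [4] turn a lower bound for $d$ rounds of the Sherali–Adams hierarchy into a size bound of $n^{d/2}$; see [13] for the superpolynomial regime. Three rounds imply the triangle inequalities, so that theorem gives nothing superquadratic here. We borrow their idea that a well-spread slack function correlates with few coordinates.

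The closest result in the polynomial range is the recent bound of Pelleriti and Pokutta [19], who prove that exact formulations of the spanning tree polytope need $\Omega(n^3/\log^7n)$ inequalities. For the *exact* metric cone, a cubic bound follows from a routine rectangle-covering argument. That method uses only the zeros of the slack matrix, and for small $\epsilon$ our slack matrices have no useful zeros.

### 2.3. Monotone Computation and Change of Density

Linear programs with arbitrarily small margins were studied by de Oliveira Oliveira and Pudlák [18] and by Hrubeš [12]. They can be superpolynomially smaller than monotone circuits [18]. For monotone circuits, Alon and Boppana [1], building on Razborov [20], proved that detecting a triangle takes $\Omega(n^3/\log^3n)$ gates. Corollary 9 gives the same bound for linear programs, using the same test inputs: single triangles and random bipartitions.

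Our analytic lemmas adapt known tools. Lemma 2 is a change of density in the spirit of Forster's transform and its decomposition form [9, 10]. Lemma 3 is a subspace version of the level-2 inequality [17]. Lemma 4 follows Talagrand's argument for subspaces of $L_1$ [23]; see also [6].

## 3. Relaxations and Their Certificates

A vector $z\in\{\pm1\}^n$ describes a clustering with at most two clusters. For a pair $e=ij$, write $z_e=z_iz_j$. The *cut vector* of $z$ has entries $(1-z_e)/2$. All expectations are over uniform $z$. We write $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ and $\mathbb E[F;A]=\mathbb E[F\mathbf 1_A]$.

### 3.1. The Model

A *relaxation* consists of a set
$$K=\{u\in L:\ M_s(u)\in K_s\ \text{ for } s=1,\dots,R\}$$
and affine functions $x_{ij}(u)$. Here $L$ is an affine space of any finite dimension, each $M_s:L\to\mathbb R^{d_s}$ is affine, and each $K_s$ is an arbitrary convex set. The only requirement is that for every $z$, some point $u^z\in K$ is mapped by $x$ to the cut vector of $z$. The *size* of the relaxation is
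$$S=\sum_{s=1}^R d_s^2 .$$
Variables and linear equations are free.

A relaxation is *linear* if every $K_s$ is $[0,\infty)$. Its size is then its number of inequalities. A second-order cone constraint of dimension $d$ can be written, with new variables, as a chain of at most $d$ cone constraints of dimension at most three. A second-order cone program can therefore be given size proportional to its total cone dimension.

### 3.2. Two Weak Forms of the Triangle Inequality

A *triangle* $t=(i,j;k)$ is an unordered pair $ij$ together with a third node $k$. There are $3\binom n3$ of them. We say that

- $t$ is *detected* if $x_{ik}+x_{jk}+(1-x_{ij})\ge\epsilon$ holds on $K$ for some $\epsilon>0$;
- $t$ is *enforced* if $x_{ik}+x_{jk}\ge\epsilon\, x_{ij}$ holds on $K$ for some $\epsilon>0$.

In each case, $\epsilon=1$ is the triangle inequality. The first expression is the correlation clustering cost of the *bad triangle* with positive edges $ik,jk$ and negative edge $ij$.

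### 3.3. Certificates

Let $V_s$ be the space of functions of $z$ spanned by the constant $1$ and the coordinates of $M_s(u^z)$. Then $\dim V_s\le d_s+1$.

**Lemma 1.** *If an affine function $f$ satisfies $f\ge\lambda$ on $K$, then there are $\lambda_0\ge\lambda$ and nonnegative functions $g_s\in V_s$ such that*
$$f(u^z)=\lambda_0+\sum_s g_s(z)\qquad\text{for all }z.$$
*For a linear relaxation, $g_s$ can be taken to be a nonnegative multiple of the slack $q_s(z)=M_s(u^z)$.*

*Proof.* The linear case is the affine form of Farkas' lemma. In general, replace $K_s$ by the polytope $\operatorname{conv}\{M_s(u^z)\}_z\subseteq K_s$. This shrinks $K$ to a polyhedron that still contains every $u^z$. Apply Farkas' lemma to this polyhedron, and let $g_s$ collect the terms from the $s$th polytope. ∎

## 4. Counting Detected Triangles

### 4.1. Flat Spaces of Functions

A space $W$ of functions on $\{\pm1\}^n$ is *$\Lambda$-flat* if $\|F\|_\infty\le\Lambda\|F\|_1$ for all $F\in W$. The spaces $V_s$ can be very far from flat. However, a certificate remains an identity when multiplied by a function of $z$, and one multiplier can flatten all certificates at once. The next three lemmas are proved in Appendix A.

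**Lemma 2.** *Let $\mathcal W$ be a space of functions of dimension at most $N$ that contains the constants. There is a function $\rho\ge0$, not identically zero, such that $\rho\mathcal W$ is $2N^2$-flat.*

In the next two lemmas, $W$ is $\Lambda$-flat, $\Lambda\ge1$, and $h\ge\max\{2,\ln(n\Lambda)\}$. Call a pair $e$ *heavy* for $W$ if $|\mathbb E[z_eF]|>\frac1{10}\|F\|_1$ for some $F\in W$.

**Lemma 3.** *At most $900h^2\dim W$ pairs are heavy for $W$.*

We also need to control a nonlinear correlation. Let $\phi(y)=\min\{y,2y\}$. For a fixed node $a$, call a node $c\ne a$ *visible* from $(W,a)$ if some nonzero $F\in W$ satisfies
$$|\mathbb E[z_az_c\,\phi(F)]|\ge\tfrac13\|F\|_1 .$$

**Lemma 4.** *At most $48^2h\dim W$ nodes are visible from $(W,a)$.*

### 4.2. The Main Bound

We will give each pair $e$ a space $W_e$, built from the constraints for which $e$ is heavy. Apart from a few exceptions, every detected triangle has a side whose space makes the opposite node visible.

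**Theorem 5.** *A relaxation of size $S\ge2$ detects at most $O(S\log^3S)$ triangles. The implied constant is absolute.*

*Proof.* **Step 1: reducing the number of nodes.** We may assume some triangle is detected. By Lemma 1, the costs of the detected triangles, as functions of $z$, lie in $\sum_sV_s$. This space has dimension at most $S+1$. Choose a basis for the span of these costs from among the costs themselves. Each cost depends on exactly its three coordinates, so every detected triangle lies within the at most $3(S+1)$ nodes used by the basis. Fixing all other coordinates of $z$ to $1$, we may assume $n\le3(S+1)$.

**Step 2: a space for each pair.** Let $\mathcal W$ be spanned by the functions $F$ and $z_eF$, over all $F\in\sum_sV_s$ and all pairs $e$. Its dimension is at most $N=n^2(S+1)$. Take $\rho$ from Lemma 2, and set
$$\Lambda=2N^2,\qquad h=\ln(n\Lambda)=O(\log S).$$
Let $\mathcal G_e$ be the set of $s$ such that $e$ is heavy for $\rho V_s$, and define
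$$W_e=\operatorname{span}\{\rho F,\ \rho z_eF:\ F\in V_s,\ s\in\mathcal G_e\}.$$
All these spaces lie in $\rho\mathcal W$, so they are $\Lambda$-flat. Lemma 3 gives
$$\sum_e\dim W_e\le\sum_s 900h^2(d_s+1)\cdot2(d_s+1)=O(h^2S).\tag{1}$$
It also shows that $O(h^2)$ pairs are heavy for the line spanned by $\rho$. We set aside the $O(nh^2)=O(Sh^2)$ triangles that contain such a pair.

**Step 3: subtracting the trivial certificate.** Let $t=(i,j;k)$ be any remaining detected triangle, and let $e$ range over its sides. Put $\eta_{ij}=1$ and $\eta_{ik}=\eta_{jk}=-1$. Then $I_e=(1+\eta_ez_e)/2$ indicates a mistake on side $e$.

Since $\prod_e\eta_ez_e=1$, every $z$ makes one mistake or three. The cube therefore splits into a cell $C_0$, where all three sides are mistakes, and three cells $C_e$, where only $e$ is. The indicator of each cell has the form $\frac14(1\pm z_{ij}\pm z_{ik}\pm z_{jk})$. Hence, if $p\ge0$ is nonzero and $|\mathbb E[z_ep]|\le\frac1{10}\mathbb Ep$ for all three sides, then
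$$\tfrac16\,\mathbb Ep<\mathbb E[p;C]<\tfrac13\,\mathbb Ep\qquad\text{for each cell }C.\tag{2}$$

Multiplying the certificate from Lemma 1 by $\rho$ gives
$$\rho\sum_eI_e=\lambda_0\rho+\sum_sp_s,\qquad\lambda_0>0,\quad 0\le p_s\in\rho V_s .$$
Whenever $s$ belongs to $\mathcal G_e$ for some side $e$, assign it to one such side. Let $P_e$ be the sum of the $p_s$ assigned to $e$. Let $P_0$ be $\lambda_0\rho$ plus the unassigned $p_s$. Each term of $P_0$ obeys the correlation bounds preceding (2), and $\lambda_0\rho\neq0$. Thus (2) applies to $P_0$.

Define $\Delta_e=I_e(\rho-P_e)$. The certificate becomes
$$\sum_e\Delta_e=P_0+\sum_e(1-I_e)P_e .\tag{3}$$
On $C_0$, this says $\sum_e\Delta_e=P_0$. On $C_e$, only $\Delta_e$ survives on the left, so $\Delta_e\ge P_0\ge0$ there. Using (2),
$$\sum_e\mathbb E[\Delta_e;C_0]=\mathbb E[P_0;C_0]<\tfrac12\sum_e\mathbb E[P_0;C_e]\le\tfrac12\sum_e\mathbb E[\Delta_e;C_e].$$
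Some side $e$ must therefore satisfy
$$\mathbb E[\Delta_e;C_0]<\tfrac12\,\mathbb E[\Delta_e;C_e].\tag{4}$$
In particular $\Delta_e\ne0$. Moreover $\mathcal G_e$ is nonempty, since otherwise $\Delta_e=\rho I_e$ and (4) would contradict (2) for $p=\rho$. As every $V_s$ contains the constants, it follows that $\Delta_e\in W_e$.

**Step 4: the opposite node is visible.** Let $a$ be the smaller endpoint of this side $e$, and let $c$ be the node of $t$ outside $e$. The function $\Delta_e$ is supported on $C_0\cup C_e$. The sign $\sigma=-\eta_{ac}z_az_c$ equals $1$ on $C_e$ and $-1$ on $C_0$.

Put $\alpha=\mathbb E[\Delta_e;C_e]$ and $b^\pm=\mathbb E[\max\{\pm\Delta_e,0\};C_0]$. Inequality (4) reads $b^+<b^-+\alpha/2$. Since $\Delta_e\ge0$ on $C_e$,
$$\mathbb E[\sigma\phi(\Delta_e)]=\alpha-b^++2b^-\ge\tfrac12\alpha+b^-,\qquad
\|\Delta_e\|_1=\alpha+b^++b^-\le\tfrac32\alpha+2b^- .$$
The first quantity is at least one third of the second, so $c$ is visible from $(W_e,a)$.

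A pair $e$ and a node $c$ determine at most three triangles. By Lemma 4 and (1), the number of remaining detected triangles is at most
$$3\cdot48^2h\sum_e\dim W_e=O(h^3S).\qquad∎$$

## 5. An Improved Bound for Enforced Triangles

A certificate for an enforced triangle vanishes whenever its three nodes are together. For linear relaxations, these zeros let us replace flatness by an entropy count that loses only a constant factor.

**Theorem 6.** *A linear relaxation with $R$ inequalities enforces at most $O(R)$ triangles. The implied constant is absolute.*

*Proof.* Suppose $T$ triangles are enforced. For each such $t=(i,j;k)$, let $g_t(z)$ be the value of $x_{ik}+x_{jk}-\epsilon_tx_{ij}$ at $u^z$. It equals $0$ if the three nodes are together, $1-\epsilon_t$ if $z_i\ne z_j$, and $2$ on the event
$$A_t=\{z_i=z_j\ne z_k\}.$$
Lemma 1 gives $g_t=\sum_s\lambda_{t,s}q_s$ with $\lambda_{t,s}\ge0$. The constant term vanishes because $g_t$ has a zero. Say that $t$ *uses* $s$ if $\lambda_{t,s}>0$. In that case, $q_s(z)>0$ implies that $z$ is not constant on the nodes of $t$. Put $\mu_s=\Pr[q_s>0]$.

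**Step 1: assigning constraints to sides.** Fix $s$. Among the triangles that use $s$, choose a maximal sequence in which each has at least two nodes outside the earlier ones. Let $\ell$ be its length. Given the coordinates of the earlier triangles, $z$ is constant on the next one with probability $1/4$. Thus $\mu_s\le(3/4)^\ell$.

Let $E_s$ consist of all pairs of nodes that appear in the sequence, so $|E_s|\le\binom{3\ell}2$. By maximality, every $t$ that uses $s$ has a side in $E_s$. Choose one and call it $e(t,s)$. Since $\binom{3\ell}2(3/4)^{\ell/2}$ is bounded, the quantities
$$\beta_e=\sum_{s:\,e\in E_s}\sqrt{\mu_s}\qquad\text{satisfy}\qquad\beta:=\sum_e\beta_e=O(R).\tag{5}$$

**Step 2: exceptional cuts.** Let $X_t$ be the event that, for some $s$ used by $t$, we have $q_s(z)>0$ while $z$ leaves $e(t,s)$ uncut.

Fix $s$ and $e\in E_s$. Suppose the triangles with $e(t,s)=e$ involve $b$ distinct nodes outside $e$. There are at most $3b$ such triangles. If $q_s(z)>0$ and $e$ is uncut, then all $b$ nodes are separated from $e$. This event has probability at most $\min\{\mu_s,2^{-b}\}\le\sqrt{\mu_s}\,2^{-b/2}$. Since $3b\,2^{-b/2}<4$,
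$$\sum_t\Pr[X_t]\le4\beta.\tag{6}$$

**Step 3: threshold events.** Let $F_{t,e}=\sum_{s:\,e(t,s)=e}\lambda_{t,s}q_s$ and $B_{t,e}=\{F_{t,e}\ge1\}$. Since $F_{t,e}\le g_t$, and $g_t<1$ outside $A_t$, we have $B_{t,e}\subseteq A_t$. This is the only place where we use $\epsilon_t>0$.

On $A_t\setminus X_t$ the side $ij$ is uncut, so $F_{t,ij}=0$ and $F_{t,ik}+F_{t,jk}=2$. Therefore
$$\Pr[B_{t,ik}]+\Pr[B_{t,jk}]\ge\tfrac14-\Pr[X_t].\tag{7}$$

**Step 4: the entropy count.** Fix an ordered pair $(i,k)$, and let $J$ be the set of $j$ for which $(i,j;k)$ is enforced. Define
$$\pi(z)=\{j\in J:\ z\in B_{(i,j;k),ik}\}.$$
Membership $j\in\pi(z)$ forces $z_j\ne z_k$. Each value $A$ of $\pi$ thus has probability at most $2^{-|A|}$. The Shannon entropy of $\pi$, in bits, consequently satisfies $H(\pi)\ge\mathbb E|\pi|$.

For an upper bound, first reveal $\Sigma(z)=\{s: ik\in E_s,\ q_s(z)>0\}$. An event of probability $\mu$ has entropy at most $2\sqrt\mu$, so $H(\Sigma)\le2\beta_{ik}$. Also $\mathbb E|\Sigma|\le\beta_{ik}$.

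Given $\Sigma$, with $|\Sigma|=r$, the set $\pi$ records which of $|J|$ fixed linear forms are at least $1$ at the point $(q_s(z))_{s\in\Sigma}\in\mathbb R^r$. Scaling this point up slightly preserves the pattern and removes ties. The number of patterns is therefore at most the maximum number of regions cut out by $|J|$ hyperplanes in $\mathbb R^r$, which is
$$\sum_{a\le r}\binom{|J|}a\le32^r\left(1+\tfrac1{32}\right)^{|J|}\le2^{5r+|J|/16}.$$
It follows that
$$\mathbb E|\pi|\le H(\Sigma)+H(\pi\mid\Sigma)\le7\beta_{ik}+|J|/16 .$$

Sum this over ordered pairs $(i,k)$. The sizes $|J|$ add up to $2T$, and the $\beta_{ik}$ add up to $2\beta$. Together with (6) and (7), this gives
$$T/4-4\beta\le14\beta+T/8 .$$
Hence $T\le144\beta$, which is $O(R)$ by (5). ∎

## 6. Size Bounds for Clustering Objectives

The *integrality gap* of a relaxation is the supremum, over instances with positive optimum, of the ratio between the optimum and the relaxed value. It is infinite if some such instance has relaxed value at most zero.

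### 6.1. Correlation Clustering

Given weights $w^\pm_{ij}\ge0$, the relaxed value is
$$\inf_K\ \sum_{i<j}w_{ij}^+x_{ij}+w_{ij}^-(1-x_{ij}).$$
The standard LP has size $O(n^3)$ and gap $O(\log n)$ [5, 7].

**Corollary 7.** *Every relaxation of weighted correlation clustering with finite integrality gap has size $\Omega(n^3/\log^3n)$. If the sign of each pair is fixed in advance and only the weights vary, a finite gap requires size $\Omega(B/\log^3B)$, where $B\ge2$ is the number of bad triangles of the signed graph.*

*Proof.* Give weight one to the sides of a bad triangle and weight zero to all other pairs. The optimum is $1$, so a finite gap requires this triangle to be detected. Apply Theorem 5. ∎

The second statement also shows that the $O(nm)$ bound for sparse instances cannot be improved in general, apart from logarithms. If the $m$ positive edges form a spanning complete bipartite graph, then $B=m(n-2)/2$.

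Neither positive weights nor quadratic regularization avoids the first bound. We may add the constraints $0\le x_{ij}\le1$ at a cost of $O(n^2)$. An undetected triangle then has feasible points at which all three mistakes $m_e$ are arbitrarily small. The regularized objective $\sum_ew_e(m_e+m_e^2/\gamma)$ of [25] is arbitrarily small at those points as well. Giving the other pairs a weight that tends to zero still produces an unbounded gap.

### 6.2. Metric Nearness and Sparsest Cut

A vector $x$ has *distortion* at most $\kappa$ if $d\le x\le\kappa d$ for some metric $d$, where zero distances are allowed.

For sparsest cut with capacities $c$ and general demands $b$, a linear relaxation uses a polyhedral cone $K$ and a linear map $x$. Its value is $\min\{c^Tx: b^Tx=1,\ u\in K\}$. The metric cone gives gap $O(\log n)$ [2, 15].

**Corollary 8.** *A linear relaxation has $\Omega(n^3)$ inequalities if either of the following holds:*

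1. *there is a finite $\kappa$ such that every feasible $x$ has distortion at most $\kappa$;*
2. *it has finite integrality gap for sparsest cut with general demands.*

*The constant does not depend on $\kappa$ or on the gap, and both bounds are tight.*

*Proof.* In the first case, $x_{ij}\le\kappa(d_{ik}+d_{jk})\le\kappa(x_{ik}+x_{jk})$ for every triangle. In the second, put unit capacities on $ik$ and $jk$ and a unit demand on $ij$. The optimum is $1$, so the relaxed value is some $\epsilon>0$. By LP duality, $x_{ik}+x_{jk}\ge\epsilon x_{ij}$ holds on the cone $K$. In both cases every triangle is enforced, and Theorem 6 applies. The metric cone gives the matching upper bound. ∎

### 6.3. Maximum Cut

The LP for maximum cut includes the constraints $x_{ij}+x_{ik}+x_{jk}\le2$. Nearly cubic size is needed even to keep these sums below $3$.

**Corollary 9.** *If no feasible point of a linear relaxation has $x_{ij},x_{ik},x_{jk}\ge1$ for any triple, then the relaxation has $\Omega(n^3/\log^3n)$ inequalities.*

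*Proof.* Add the $\binom n2$ constraints $x_e\le1$. Each function $3-x_{ij}-x_{ik}-x_{jk}$ is positive on the resulting polyhedron, so it has a positive minimum. The proof of Theorem 5 used only that the three signs $\eta_e$ have product $1$. It therefore applies unchanged with all three signs equal to $1$. ∎

## 7. Discussion and Future Challenges

Our bounds concern formulations that are chosen before the weights are known. Each hard instance is trivial by itself, so the results do not limit methods that select constraints after reading the weights. They show that some dependence of this kind, or the use of high-dimensional constraints, is necessary for a polynomial saving.

The freedom to choose weights and demands also matters. We prove no lower bound for unweighted correlation clustering or for the uniform sparsest cut relaxation solved in [25]. For the latter, $O(n^2)$ constraints do give a finite gap. Keep only the triangle inequalities on triples containing node $1$, and put $f(j)=x_{1j}$ and $f(1)=0$. Then
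$$|f(i)-f(j)|\le x_{ij},\qquad\sum_{i<j}x_{ij}\le(n-1)\sum_{i<j}|f(i)-f(j)|,$$
so some threshold cut of $f$ loses at most a factor $n-1$.

Two quantitative questions remain. The first is whether the factor $\log^3S$ in Theorem 5 can be removed. The second concerns constraints of dimension $d$. Theorem 5 requires $\Omega(n^3/(d^2\log^3n))$ of them, while imposing the metric conditions on blocks of about $\sqrt d$ nodes uses $O(n^3/d^{3/2})$. Some dependence on dimension is needed even for standard cones: requiring the matrix $(1-x_{ij})$, with unit diagonal, to be positive semidefinite already implies $x_{ij}\le2(x_{ik}+x_{jk})$ for every triple.

## Appendix A. Lemmas Supporting the Proof of Theorem 5

### A.1. Known Tools

We use three published results.

*Hypercontractivity* [17, Theorem 9.21]. If $G$ is a polynomial of degree at most $k$ in independent uniform signs and $h\ge2$, then $\|G\|_h\le(h-1)^{k/2}\|G\|_2$.

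*Contraction* [14, Theorem 4.12]. Let $\mathcal T\subset\mathbb R^m$ be bounded, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. For independent uniform signs $\sigma_l$ and $h\ge1$,
$$\Big\|\sup_{y\in\mathcal T}\Big|\sum_l\sigma_l\psi(y_l)\Big|\Big\|_h\le2\,\Big\|\sup_{y\in\mathcal T}\Big|\sum_l\sigma_ly_l\Big|\Big\|_h .$$

*Forster's theorem* [10]. Suppose $m\ge r$ vectors in $\mathbb R^r$ are in general position, meaning that any $r$ of them are independent. After an invertible linear map and a positive rescaling of each vector, they are unit vectors $v_l$ with $\sum_lv_lv_l^T=\frac mrI$.

We also use the following consequence of Hölder's inequality. If $\|F\|_\infty\le\Lambda\|F\|_1$, then
$$\mathbb E|GF|\le\|G\|_h\|F\|_1^{1-1/h}\|F\|_\infty^{1/h}\le\Lambda^{1/h}\|G\|_h\|F\|_1 .\tag{8}$$
Under the hypotheses of Lemmas 3 and 4, we have $(n\Lambda)^{1/h}<3$.

### A.2. Proof of Lemma 2

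Choose a nonempty $Z\subseteq\{\pm1\}^n$ that maximizes $|Z|/\dim(\mathbf 1_Z\mathcal W)$. Put $\mathcal U=\mathbf 1_Z\mathcal W$ and $r=\dim\mathcal U\ge1$.

If $F\in\mathcal U$ is nonzero and $Z'$ is its zero set within $Z$, then $\dim(\mathbf 1_{Z'}\mathcal W)\le r-1$. The choice of $Z$ gives $|Z'|\le(r-1)|Z|/r$. So $F$ is nonzero on at least $|Z|/r\ge2^n/N$ points.

The $\lceil2^n/N\rceil$th largest value of $|F|$ is thus continuous and positive on the unit sphere of $\mathcal U$. By compactness, there is $c>0$ such that every $F\in\mathcal U$ satisfies $|F|\ge c\|F\|_2$ with probability at least $1/N$.

Let $\delta=1/(2N^2)$. For a basis $F_1,\dots,F_r$ of $\mathcal U$, define
$$\Phi=\mathbb E\ln\Big(1+\sum_a|F_a|\Big)-\delta\ln|\det(F_1,\dots,F_r)|,$$
where the determinant is taken in orthonormal coordinates. If $M=\max_a\|F_a\|_2\ge1$, Hadamard's inequality gives
$$\Phi\ge\frac1N\ln(1+cM)-\frac1{2N}\ln M .$$
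This tends to infinity with $M$. Also, $\Phi\to\infty$ as the determinant tends to zero. Hence some basis minimizes $\Phi$. For this basis, set
$$\rho=\frac{\mathbf 1_Z}{1+\sum_a|F_a|}.$$

Let $F=\sum_ac_aF_a$, and consider an index $a$ with $c_a\ne0$. Replace $F_a$ by $F_a+\tau\operatorname{sign}(c_a)F$, where $\tau>0$. The determinant is multiplied by $1+\tau|c_a|$, and the first term of $\Phi$ increases by at most $\tau\|\rho F\|_1$. Minimality gives
$$\delta\ln(1+\tau|c_a|)\le\tau\|\rho F\|_1 .$$
Letting $\tau\to0$ yields $|c_a|\le\|\rho F\|_1/\delta$. Since $\rho\sum_a|F_a|\le1$,
$$\|\rho F\|_\infty\le\max_a|c_a|\le2N^2\|\rho F\|_1 .$$
The lemma follows because $\rho\mathcal W=\rho\,\mathcal U$. ∎

### A.3. Proof of Lemma 3

For $F\in W$, let $\widehat F=(\mathbb E[z_eF])_e\in\mathbb R^{\binom n2}$. For any unit vector $v$, inequality (8) and hypercontractivity give
$$\langle v,\widehat F\rangle=\mathbb E\Big[F\sum_ev_ez_e\Big]\le3h\|F\|_1 .$$
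So $\widehat F$ has Euclidean length at most $3h\|F\|_1$.

Let $\Pi$ be the orthogonal projector onto $\{\widehat F:F\in W\}$, and let $\mathbf e_e$ be the coordinate vector of the pair $e$. Then
$$|\widehat F_e|=|\langle\widehat F,\Pi\mathbf e_e\rangle|\le3h\|F\|_1\sqrt{\Pi_{ee}} .$$
Every heavy pair therefore has $\Pi_{ee}>(30h)^{-2}$. The diagonal entries of $\Pi$ are nonnegative and sum to at most $\dim W$, which proves the bound. ∎

### A.4. Proof of Lemma 4

Let $r=\dim W$, and let $c_1,\dots,c_m$ be the visible nodes. We may assume $m>r\ge1$. Choose signs $\sigma_l=\pm z_az_{c_l}$ and nonzero $F_l\in W$ with $\mathbb E[\sigma_l\phi(F_l)]\ge\frac13\|F_l\|_1$. The $\sigma_l$ are independent and uniform.

After a small perturbation within $W$, the $F_l$ are in general position and satisfy
$$\mathbb E[\sigma_l\phi(F_l)]\ge\tfrac14\|F_l\|_1 .\tag{9}$$
Positive rescaling preserves (9). By Forster's theorem, we may therefore assume that $W$ has an inner product in which the $F_l$ are unit vectors and
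$$v=\frac rm\sum_b\langle F_b,v\rangle F_b\qquad\text{for all }v\in W.\tag{10}$$

Let $\mathcal T$ be the set of vectors $y=(\langle F_l,v\rangle)_{l\le m}$ with $v\in W$ and $\sum_l|y_l|\le1$. By (10), each $y\in\mathcal T$ satisfies $y_l=\frac rm\sum_b\langle F_l,F_b\rangle y_b$. Hence
$$\sup_{y\in\mathcal T}\Big|\sum_l\sigma_ly_l\Big|\le\frac rm\max_b\Big|\sum_l\sigma_l\langle F_l,F_b\rangle\Big| .$$
Equation (10) also gives $\sum_l\langle F_l,F_b\rangle^2=m/r$. By hypercontractivity, the right side therefore has $h$-norm at most $m^{1/h}\sqrt{hr/m}$. Applying contraction to $\psi=\phi/2$, we find that
$$\Gamma=\sup_{y\in\mathcal T}\Big|\sum_l\sigma_l\phi(y_l)\Big|\qquad\text{satisfies}\qquad\|\Gamma\|_h\le4m^{1/h}\sqrt{hr/m}.$$

Put $G=\sum_l|F_l|$. Flatness gives $\|G\|_\infty\le\Lambda\|G\|_1$. Evaluation at $z$ is a linear functional on $W$, so the vector $(F_l(z))_l$ is $G(z)$ times a member of $\mathcal T$. Since $\phi$ is positively homogeneous, $\sum_l\sigma_l\phi(F_l)\le\Gamma G$ at every point. Summing (9) and applying (8),
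$$\tfrac14\|G\|_1\le\mathbb E[\Gamma G]\le4(m\Lambda)^{1/h}\sqrt{hr/m}\,\|G\|_1\le12\sqrt{hr/m}\,\|G\|_1 .$$
Thus $m\le48^2hr$. ∎
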